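# Noise Thresholds for the Existence of Maximum Entropy Densities with Convexified Option Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Noisy call prices are often made convex by least-squares projection. This article asks whether the projected prices admit a maximum entropy risk-neutral density. We take $n$ equally spaced strikes in $[0,1]$, a continuous positive true density $p$, and independent Gaussian quote errors of standard deviation $\sigma\le1$. Existence has the sharp threshold $\sigma=(\min p)/(n^2\sqrt{7\ln n})$. A second transition occurs at $\sigma$ of order $n^{-1/3}$. When $\sigma n^2\to\infty$, the set of prices that can still carry a density has expected length of exact order $(\sigma n^2)^{-3/5}$, and it is non-empty with probability of exact order $\min\{1,(n\sigma^3)^{-1/5}\}$. At a fixed noise level, therefore, the projected prices have a unique, purely atomic risk-neutral measure, except on an event with probability of order $n^{-1/5}$. The main tool is an exact formula for the effect of inserting one knot in the projected price curve.

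**Keywords** Risk-neutral density, maximum entropy method, arbitrage repair, convex regression, Lagrange multiplier.

**Mathematics Subject Classification (2020)** Primary 91G20; Secondary 62G08, 60D05, 90C25

## 1 Introduction

This paper concerns a two-step procedure for recovering a risk-neutral density from noisy option quotes. One first replaces the quotes by the nearest admissible convex price curve, and then applies the Maximum Entropy Principle (MEP). Our question is how often the second step is possible.

Buchen and Kelly ([1], 1996) applied the MEP to option prices, and Borwein *et al.* ([2], 2003) justified the method for strictly convex data. Bose and Murray ([3], 2014) treated data that are only convex. They showed that a density exists exactly when every positively priced butterfly spread has a positively priced neighbour, and that the MEP density then lives on an explicit *reduced domain*. They closed by suggesting that convexification by projection be investigated.

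Such projections are in common use. Aït-Sahalia and Duarte ([4], 2003) begin with constrained least squares, and Cohen *et al.* ([5], 2020) use linear programming. Zhong ([6], 2026) studies the effect of repair on curvature. We have found no analysis of the probability that repaired data satisfy the condition of [3].

The closest mathematical work is on convex regression. Mammen ([7], 1991) and Groeneboom *et al.* ([8], 2001) showed that, for fixed noise and positive curvature, the knots on either side of a given point are $O_P(n^{-1/5})$ apart. Deng *et al.* ([9], 2020) obtained the limit law of these two knots. Meyer and Woodroofe ([10], 2000) related the dimension of the fit to its risk, and Chatterjee ([11], 2016) proved the global risk bound $n^{-4/5}$. These results describe the fit on the scale $n^{-1/5}$. The condition of [3] depends on knots at *adjacent* strikes, a distance $1/n$ apart, and so requires information on a much finer scale.

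The purpose of this paper is to supply that information for equally spaced strikes, a continuous positive density and Gaussian errors. There are three regimes. Below a sharp threshold, convexified data have an MEP density with probability tending to one. Above it, every risk-neutral measure has atoms with probability tending to one. Well above a second threshold, the reduced domain itself disappears.

Section 2 sets up the problem. Section 3 states the two theorems and derives the first threshold. Section 4 proves the second theorem by comparing knot sets that differ in one element. Section 5 summarizes the findings and their limits.

## 2 Convexified Market Data and Isolated Knots

### 2.1 Notation and Definitions

The price interval is $[0,1]$ and the interest rate is zero. Put $\Lambda=\{0,\dots,n\}$ and $k_i=i/n$. The call struck at $k_n=1$ is worthless, so price vectors lie in
$$H:=\{z\in\mathbb R^\Lambda: z_n=0\}.$$
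We use the Euclidean norm $|\cdot|$ and the standard basis $e_i$. We write $|v|_B$ for the norm of the restriction of $v$ to $B\cap\Lambda$, and $v(B)$ for the sum of its entries there. Define the symmetric operator
$$(\Delta v)_i:=v_{i-1}-2v_i+v_{i+1}\qquad(v_{-1}:=v_0,\quad v_{n+1}:=v_n).$$
It maps $H$ bijectively onto the vectors with sum zero.

The **butterfly prices** of $z\in H$ are $\eta(z):=e_0+n\Delta z$. Let $h_i$ be the piecewise linear hat function at $k_i$. A probability measure $\nu$ on $[0,1]$ has call prices $z$ if and only if $\int h_i\,d\nu=\eta_i(z)$ for all $i$. We then call $\nu$ risk-neutral for $z$. Such a measure exists exactly when $z$ belongs to the simplex
$$\mathcal K:=\{z\in H:\eta(z)\ge0\}.$$
The data $z$ are **consistent** if some risk-neutral measure has a density.

For $z\in\mathcal K$, call $i$ a **knot** if $\eta_i(z)>0$. A knot $i$ is **isolated** if neither $i-1$ nor $i+1$ is a knot. The **reduced domain** $I_0(z)$ is the union of the cells $[k_i,k_{i+1}]$ for which both $i$ and $i+1$ are knots.

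**Proposition 2.1** (Bose and Murray [3, Sections 3.1 and 4.1]) *The data $z$ are consistent if and only if $z\in\mathcal K$ and $z$ has no isolated knot. In that case the MEP density exists, and its support is $I_0(z)$.*

We use $I_0(z)$ for inconsistent $z\in\mathcal K$ as well. If $\eta_i(z)=0$, a risk-neutral measure gives no mass to $\{h_i>0\}$. Hence it has an atom of mass $\eta_s(z)$ at $k_s$ for each isolated knot $s$, and its remaining mass lies in $I_0(z)$. In particular, if $I_0(z)=\emptyset$, the risk-neutral measure is unique and purely atomic.

Now fix a continuous probability density $p$ on $[0,1]$ with $p_*:=\min p>0$. Let $d\in H$ be its vector of call prices. The observed quotes are
$$y=d+\sigma\xi,\qquad 0<\sigma=\sigma_n\le1,$$
where $\xi_0,\dots,\xi_{n-1}$ are independent standard normal variables and $\xi_n=0$. The **convexified data** $\hat d$ are the Euclidean projection of $y$ onto $\mathcal K$. We write $\mathcal S$ for their knot set and $N$ for the number of cells in $I_0(\hat d)$.

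*Example 2.1* Let $n=2$. The quotes $(y_0,y_1)=(0.8,0.2)$ project to $(0.75,0.25)$, with butterfly prices $(0,0.5,0.5)$. The MEP density is $2\cdot\mathbf 1_{[1/2,1]}$. The quotes $(0.4,0.3)$ project to $(0.44,0.22)$, with butterfly prices $(0.56,0,0.44)$. Here the only risk-neutral measure consists of atoms at $0$ and $1$.

### 2.2 On the Optimality Conditions

Positive constants $c,C$ depend only on $p$ unless stated otherwise, and may change between occurrences. Put
$$u:=\frac{\hat d-d}{\sigma},\qquad w:=\frac{\eta(d)}{n\sigma},\qquad \mu:=\frac{\eta(\hat d)}{n\sigma}=w+\Delta u,\qquad \beta:=\frac{p_*}{\sigma n^2}.$$
Then $\beta/2\le w_i\le C\beta$ for all $i$, and $w_i\ge\beta$ for $0<i<n$. The vector $u$ is the projection of $\xi$ onto $\{v\in H:w+\Delta v\ge0\}$.

Let $\Delta_0G$ denote $\Delta G$ with its last entry replaced by zero, so that $\langle v,\Delta_0G\rangle=\langle\Delta v,G\rangle$ for $v\in H$. The projection is characterized by the existence of a multiplier $G\in\mathbb R^\Lambda$ with
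$$u-\xi=\Delta_0G,\qquad G\ge0,\qquad\mu\ge0,\qquad G_i\mu_i=0\quad(i\in\Lambda).\tag{1}$$
The multiplier is unique, because $\ker\Delta_0$ consists of the constants and $\mathcal S\neq\emptyset$.

## 3 Consistency and the Size of the Reduced Domain

### 3.1 The Threshold for Consistency

A **cluster** is a maximal set $J$ of non-knots whose successive elements differ by at most $2$. Let $J^+$ be the interval of indices in $\Lambda$ within distance $1$ of $J$. The intervals belonging to different clusters are disjoint.

**Lemma 3.1**

(a) *Every cluster satisfies $c\beta^2\,\#J^+\le|u|_{J^+}^2\le|\xi|_{J^+}^2$.*

(b) *If $i,j\in\Lambda$, $j-i\ge2$ and no knot lies strictly between $i$ and $j$, then $|u|_{[i,j]}\ge c\beta(j-i)^{5/2}$.*

*Proof* (a) The first inequality holds because $\Delta u=-w$ on $J$ and $\#J^+\le3\,\#J$. By (1), $\Delta_0(G\mathbf 1_J)=(u-\xi)\mathbf 1_{J^+}$. Hence
$$\langle u,(u-\xi)\mathbf 1_{J^+}\rangle=-\langle w,G\mathbf 1_J\rangle\le0,$$
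and Cauchy–Schwarz gives the second inequality.

(b) Let $\phi_x=(x-i)^2(j-x)^2$ on $[i,j]$ and $\phi=0$ elsewhere. Since $\langle\phi,\mu\rangle=0$,
$$c\beta(j-i)^5\le\langle\phi,w\rangle=-\langle\Delta\phi,u\rangle\le C(j-i)^{5/2}|u|_{[i,j]}.\qquad\square$$

**Theorem 3.1** (Sharp threshold for consistency) *In the model of Section 2.1, put $\tau_n:=\sigma n^2\sqrt{\ln n}/p_*$. As $n\to\infty$,*
$$\mathbb P(\hat d\text{ is consistent})\longrightarrow\begin{cases}1&\text{if }\limsup\tau_n<1/\sqrt7,\\0&\text{if }\liminf\tau_n>1/\sqrt7.\end{cases}$$

*Proof* *Below the threshold.* Here $\beta^2\ge(7+\epsilon)\ln n$ for some $\epsilon>0$ and all large $n$. Suppose $i$ is an isolated knot. If $2\le i\le n-2$, then $i-1$ and $i+1$ lie in one cluster $J$. The vector
$$\psi^{i}:=\Delta(e_{i-1}+e_{i+1})$$
has non-zero entries $(1,-2,2,-2,1)$, and $\langle\psi^i,u\rangle\le-2\beta$. Thus $|u|_{J^+}^2\ge4\beta^2/14$. For the remaining values of $i$, some $J^+$ contains $0$ or $n$. By Lemma 3.1(a) and a union bound over intervals, the probability of an isolated knot is at most
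$$(n+1)\sum_{k\ge1}\mathbb P\big(\chi_k^2\ge\max\{2\beta^2/7,\,c\beta^2k\}\big)+2\sum_{k\ge1}\mathbb P(\chi^2_k\ge c\beta^2k).$$
For $0<\theta<1$ we have $\mathbb P(\chi_k^2\ge t)\le\theta^{-k/2}e^{-(1-\theta)t/2}$ and $\max\{t,t'\}\ge(1-\theta)t+\theta t'$. So, for large $n$, the bound is at most $(n+1)e^{-(1-\theta)^2\beta^2/7}+o(1)$. This tends to zero when $\theta$ is small.

*Above the threshold.* Passing to subsequences, we may assume that either $\sigma n^2\to\infty$ or $\beta\ge\beta_0>0$. The first case follows from Theorem 3.2(d) below, whose proof does not use the present theorem. In the second case $\beta^2\le(7-\epsilon)\ln n$ for some $\epsilon>0$, and we allow constants to depend on $\beta_0$.

With probability tending to one, $\max|\xi_x|\le2\sqrt{\ln n}$. Suppose this holds and $\hat d$ is consistent. Then every cluster is an interval. By Lemma 3.1, each has at most $g_0:=\lceil C(\ln n)^{1/4}\rceil$ elements.

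Fix a small $\theta>0$ and an interior price interval on which $p\le(1+\theta)p_*$. Inside it choose $n^{1-o(1)}$ disjoint windows $W_i=\{x:|x-i|\le g_0+10\}$ on which $\beta\le w\le(1+\theta)\beta$. Put $\alpha=(1+10\theta)\beta/7$ and
$$E_i:=\{|\xi_x+\alpha\psi^i_x|\le\theta\beta\ \text{ for all }x\in W_i\}.$$
Translating a symmetric set by $v$ leaves it at least $e^{-|v|^2/2}$ times its Gaussian measure. Hence
$$\mathbb P(E_i)\ge e^{-7\alpha^2}\,\mathbb P(|\xi_0|\le\theta\beta_0)^{\#W_i}\ge n^{-(1+10\theta)^2(1-\epsilon/7)-o(1)}.$$
The events $E_i$ are independent. For small $\theta$, therefore, one of them occurs with probability tending to one. It remains to show that this contradicts our supposition.

Let $E_i$ occur and put $\zeta=w+\Delta\xi$. The vector $\Delta\psi^i$ has non-zero entries $(1,-4,7,-8,7,-4,1)$. In the interior of $W_i$, $\zeta$ is within $5\theta\beta$ of $\beta-\alpha\Delta\psi^i$. In particular, $-\zeta_{i\pm1}\in[5\theta\beta,15\theta\beta]$. Define $G^*$, supported on $\{i-1,i+1\}$, by
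$$7G^*_{i\pm1}+G^*_{i\mp1}=-\zeta_{i\pm1}.$$
Then $0<G^*_{i\pm1}\le3\theta\beta$. The vector $\mu^*:=\zeta+\Delta^2G^*$ vanishes at $i\pm1$. At the other interior points of $W_i$ it is at least $6\beta/7-C\theta\beta>0$.

By consistency and the bound on clusters, there are pairs of knots $\{j-1,j\}$ and $\{j',j'+1\}$ with $3\le i-j\le g_0+4$ and $3\le j'-i\le g_0+4$. Let $G'$ equal $G$ on $]j,j'[$ and zero elsewhere. Since $G$ vanishes on both pairs, $\mu=\zeta+\Delta^2G'$ on $]j,j'[$. Complementarity gives
$$|\Delta(G'-G^*)|^2=\langle G'-G^*,\mu-\mu^*\rangle\le0.$$
Thus $\mu=\mu^*$ on $]j,j'[$, so $i$ is an isolated knot. This is the required contradiction. $\square$

*Remark 3.1* For the raw quotes $y$ the threshold is $1/\sqrt{12}$. Indeed, their rescaled butterfly prices $w_i+(\Delta\xi)_i$ are Gaussian, have variance $6$ away from the ends, and are independent when spaced three apart. Convexification thus raises the tolerable noise level by the factor $\sqrt{12/7}\approx1.31$.

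### 3.2 The Disappearance of the Reduced Domain

One isolated knot is enough to destroy consistency. The next theorem measures how much of the price interval can still carry a density. Recall that $I_0(\hat d)$ has length $N/n$.

**Theorem 3.2** (Size of the reduced domain) *In the model of Section 2.1, suppose $\sigma n^2\to\infty$, and put $\lambda:=(n\sigma^3)^{-1/5}$. Then the following hold, the inequalities for all large $n$.*

(a) $c\lambda\le\mathbb EN\le C\lambda$.

(b) $c\min\{1,\lambda\}\le\mathbb P(I_0(\hat d)\ne\emptyset)\le C\min\{1,\lambda\}$.

(c) *If $\lambda\to\infty$, then $N/\lambda$ and $\lambda/N$ are bounded in probability.*

(d) *The sum of $\eta_s(\hat d)$ over the non-isolated knots has expectation at most $C(\sigma n^2)^{-1/10}$.*

*In particular, $\mathbb P(I_0(\hat d)=\emptyset)$ tends to $0$ if $\sigma n^{1/3}\to0$, and to $1$ if $\sigma n^{1/3}\to\infty$.*

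The proof occupies Section 4.

*Remark 3.2* Moving $\hat d$ slightly into the interior of $\mathcal K$ restores an MEP density. As the perturbation shrinks, however, every weak limit of these densities is risk-neutral for $\hat d$. By (d), when $\sigma n^2$ is large they typically concentrate almost all their mass in spikes.

## 4 Insertion and Deletion of Knots

**Standing assumptions for this section:** We assume $\sigma\le1$, $\sigma n^2\to\infty$ and $n$ large. Put
$$L:=(\sigma n^2)^{2/5},\qquad M:=n/L\ge n^{1/5}.$$
Then $\beta=p_*L^{-5/2}$, $\mu(\Lambda)=ML^{-3/2}$ and $\lambda=ML^{-1/2}$.

The guiding picture is that there are about $M$ knots, about $L$ indices apart, each of mass about $L^{-3/2}$. We shall show that inserting a knot beside a typical one multiplies the probability of the configuration by about $L^{-1/2}$.

### 4.1 The Insertion Formula

For non-empty $S\subseteq\Lambda$, let $F_S$ be the set of $v\in H$ such that $w+\Delta v$ is positive on $S$ and zero elsewhere. This face is parallel to
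$$V_S:=\{v\in H:\Delta v=0\text{ off }S\},\qquad\dim V_S=\#S-1.$$
Write $\mathbb P_S$ and $\mathbb E_S$ for conditioning on $\mathcal S=S$. For $j\notin S$, let $\rho_j$ be the value at $0+$ of the $\mathbb P_S$-density of $G_j$, and put
$$\delta_j:=\min\{|v|:v\in V_{S\cup\{j\}},\ (\Delta v)_j=1\}.$$
Inside expectations, quantities that depend on $S$ are evaluated at $S=\mathcal S$.

Part (a) below is the factorization familiar from order-restricted inference; see Kudô ([12], 1963).

**Lemma 4.1**

(a) *Under $\mathbb P_S$, the vector $(G_j)_{j\notin S}$ has density $Z_S^{-1}\exp(-\frac12|\Delta_0G|^2-\langle w,G\rangle)$ on the non-negative orthant, where $Z_S$ is the normalizing constant.*

(b) *Let $j\notin S$, $S'=S\cup\{j\}$, and $v\in V_{S'}$ with $(\Delta v)_j=1$. For every Borel set $U\subseteq F_{S'}$,*
$$\mathbb P(u\in U,\ u-\mu_jv\in F_S)=\delta_j^2\rho_j\,\mathbb E\Big[\int_0^\infty\mathbf 1_U(u+tv)\,e^{(|u|^2-|u+tv|^2)/2}\,dt\,;\ \mathcal S=S\Big].\tag{2}$$

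*Proof* (a) By (1), the event $\mathcal S=S$ is parametrized by $\xi=u-\Delta_0G$, with $u\in F_S$ and with $G\ge0$ vanishing on $S$. The vectors $\Delta_0e_i$, $i\notin S$, form a basis of $V_S^\perp$ in $H$. The Jacobian is the volume $D_S$ that they span. Moreover,
$$|\xi|^2=|u|^2+2\langle w,G\rangle+|\Delta_0G|^2.$$
This proves (a). It also shows that the law of $u$ restricted to $F_S$ has density $(2\pi)^{-n/2}D_SZ_Se^{-|u|^2/2}$.

(b) By (a), $Z_{S'}=\rho_jZ_S$. The ratio $D_S/D_{S'}$ is the distance from $\Delta_0e_j$ to $V_{S'}^\perp$. This distance is the norm of the functional $v'\mapsto(\Delta v')_j$ on $V_{S'}$, namely $1/\delta_j$. Thus $D_{S'}Z_{S'}=\delta_j\rho_jD_SZ_S$. Finally, the substitution $(u,t)\mapsto u+tv$ has Jacobian $\operatorname{dist}(v,V_S)=\delta_j$, and the mass of $u+tv$ at $j$ is $t$. $\square$

We use two classical facts. Marginals of log-concave functions are log-concave (Prékopa [13], 1973). If a random vector $X$ has density $e^{-|x|^2/2}$ times a log-concave function, then $\operatorname{Var}\langle\phi,X\rangle\le|\phi|^2$ (Brascamp and Lieb [14], 1976).

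**Lemma 4.2** *Put $a:=\mathbb E_S\Delta_0G=\mathbb E_S(u-\xi)$.*

(a) *For $j\notin S$, $\rho_j=(\Delta a)_j+w_j=-\mathbb E_S(\Delta\xi)_j$.*

(b) *For every $\phi$, $\operatorname{Var}_S\langle\phi,\Delta_0G\rangle\le|\phi|^2$.*

(c) *If $\phi\ge0$ vanishes on $S$, then $\mathbb P_S(G\ge\phi)\le\exp(-\sum_{j\notin S}\phi_j\rho_j)$. In particular, $\mathbb E_SG_j\le1/\rho_j$.*

*Proof* (a) Integrate the $G_j$-derivative of the density in Lemma 4.1(a) over the orthant. For the second equality use $(\Delta u)_j=-w_j$.

(b) Apply the Brascamp–Lieb inequality to $\Delta_0G$ in $V_S^\perp$.

(c) The function $f(t)=\mathbb P_S(G\ge t\phi)$ is log-concave by Prékopa's theorem, and $f(0)=1$. The event $G_j<t\phi_j$ has probability $t\phi_j\rho_j+o(t)$, and two such events occur together with probability $O(t^2)$. So $f'(0+)=-\sum\phi_j\rho_j$, and concavity gives $\ln f(1)\le f'(0+)$. For the last assertion take $\phi=te_j$ and integrate over $t$. $\square$

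### 4.2 A Priori Estimates

For a knot $s$, let $s^-$ and $s^+$ be the previous and next knots. We take $s^-=-1$ for the first knot and $s^+=n+1$ for the last. Put $g_s:=\min\{s-s^-,s^+-s\}$ and
$$Q_s:=1+\Big(\frac{s^+-s^-}{L}\Big)^{5/2}+|u|_{[s^-,s^+]}+L^{1/2}\max\{L,g_s\}\,\mu_s.$$
In particular,
$$\mu_s\le L^{-3/2}Q_s,\qquad s^+-s^-\le LQ_s^{2/5}.\tag{3}$$

Partition $\Lambda$ into intervals, called **blocks**, with between $L$ and $3L$ elements. For any interval $B$, let $\Omega(B)$ be the maximum of $|\xi(B')|$ over its subintervals $B'$. Doob's inequality gives $\mathbb E\,\Omega(B)^4\le C(\#B)^2$.

The bound on $\mathbb E|u|^2$ below is the analogue of the risk bound in [11]. The use of Stein's identity follows [10].

**Lemma 4.3** *Each of the following has expectation at most $CM$:*
$$|u|^2,\qquad\#\mathcal S,\qquad L^3\sum_{\text{blocks }B}\mu(B)^2,\qquad\sum_{s\in\mathcal S}Q_s^2.$$

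*Proof* We first show that, for $i\in\Lambda$ and $1\le R\le n$,
$$\mu([i-R,i+R])\le C\big(RL^{-5/2}+R^{-3/2}|u|_{[i-3R,i+3R]}\big).\tag{4}$$
Take a smooth $f$ with $\mathbf 1_{[-1,1]}\le f\le\mathbf 1_{[-2,2]}$. Let $\phi_x$ be the sum of $f((x'-i)/R)$ over the orbit of $x$ under the group generated by the reflections in $-\frac12$ and $n+\frac12$. Then $\phi\le C$ and $|(\Delta\phi)_x|\le CR^{-2}$, and both vanish outside $[i-3R,i+3R]$. Now (4) follows from $\langle\phi,\mu\rangle=\langle\phi,w\rangle+\langle\Delta\phi,u\rangle$.

Taking $R=3L$ gives
$$L^3\sum_B\mu(B)^2\le C(M+|u|^2).\tag{5}$$
On a block $B$, the vector $u$ differs from an affine sequence by one whose increments are at most $\mu(B)+w(B)$ in modulus. Hence the maximum modulus and the total variation of $u$ on $B$ are at most $CL^{-1/2}(1+|u|_B+L^{3/2}\mu(B))$.

Since $0$ is feasible for the projection defining $u$, we have $|u|^2\le\langle\xi,u\rangle$. Summation by parts on each block, Cauchy–Schwarz and (5) yield
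$$|u|^2\le\langle\xi,u\rangle\le C\Big(\sum_B\Omega(B)^2/L\Big)^{1/2}(M+|u|^2)^{1/2}.$$
It follows that $\langle\xi,u\rangle\le C(M+\sum_B\Omega(B)^2/L)$, whose expectation is at most $CM$.

The map $\xi\mapsto u$ is Lipschitz, and its derivative is almost everywhere the orthogonal projection onto $V_{\mathcal S}$. Gaussian integration by parts gives $\mathbb E\,\#\mathcal S-1=\mathbb E\langle\xi,u\rangle$. This settles the first three quantities.

By Lemma 3.1(b), the second term of $Q_s$ is at most $C(1+|u|_{[s^-,s^+]})$. If $g_s>3L$, then (4) with $R=g_s/3$ gives the same bound for the last term. Otherwise the last term is at most $3L^{3/2}\mu_s$. Each index lies in at most three intervals $[s^-,s^+]$, so (5) gives $\sum Q_s^2\le C(\#\mathcal S+M+|u|^2)$. $\square$

### 4.3 The Multiplier Next to a Knot

Lemma 4.2(a) gives $\rho_j\le4\,\mathbb E_S\max|\xi_x|$. Using this at every knot would lose a factor $\sqrt{\ln n}$, and we also need a lower bound. For $s\in S$ define
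$$R_s:=\min\{g_s,\lfloor L\rfloor\},\qquad A_s:=\frac1{R_s}\sum_{x\in\Lambda,\ |x-s|\le R_s+1}(1+|a_x|)\ \ge1.$$
Each index lies in at most five of these windows. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\sum_{s\in\mathcal S}R_sA_s^2\le C(n+\mathbb E|u-\xi|^2)\le Cn.\tag{6}$$

**Lemma 4.4** *If $s\in S$ and $s+1\in\Lambda\setminus S$, then $\rho_{s+1}\le CA_s$. If also $R_s\ge20$, then $\rho_{s+1}\ge\exp(-CA_s^2)$.*

*Proof* Relabel the indices so that $s=0$, and write $R=R_s$, $A=A_s$. For $R<20$ the claim follows from Lemma 4.2(a). Assume $R\ge20$ and put $\ell=\lfloor R/2\rfloor$.

*Step 1: a representation of $a$.* On $\{0,\dots,R-1\}$, add to $a$ the sequence that vanishes at $0$ and $1$ and has second differences $w$. The added sequence is bounded by $CR^2L^{-5/2}\le C$. By Lemma 4.2(a), the sum $\tilde a$ has second differences $\rho_j\ge0$. Thus $\tilde a$ is convex, and its mean modulus is at most $CA$. At the midpoint this implies $|\tilde a_\ell|\le CA$ and $|\tilde a_{\ell+1}-\tilde a_\ell|\le CA/R$. Summing the second differences twice from $\ell$ gives
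$$\Big|a_i-\sum_{i<j\le\ell}(j-i)\rho_j\Big|\le CA\qquad(0\le i\le\ell).\tag{7}$$

*Step 2: a bound on $T_k:=\sum_{j=k}^\ell j\rho_j$.* Put $X_m=\sum_{i=1}^m((\Delta G)_i-a_i)$. Since $G_0=0$,
$$G_k=kG_1+\sum_{i=1}^{k-1}(k-i)a_i+\sum_{m=1}^{k-1}X_m\qquad(2\le k\le\ell).$$
Lemma 4.2(b) gives $\mathbb E_S\sum_{m<\ell}|X_m|/m^2\le\sum m^{-3/2}<3$. With probability at least $1/2$, therefore, the last sum in the display is at least $-6k^2$ for every $k$ simultaneously.

The sum in (7) is non-negative, and it is at least $T_k/2$ when $i\le k/2$. Also $\sum_{1\le i\le k/2}(k-i)\ge k^2/6$ and $G_1\ge0$. So, with $K=CA$ for a suitable $C$,
$$\mathbb P_S\Big(G_k\ge\frac{k^2}{12}(T_k-K)^+\ \text{ for all }2\le k\le\ell\Big)\ge\frac12.$$
Apply Lemma 4.2(c), and note that $k\rho_k=T_k-T_{k+1}$ with $T_{\ell+1}=0$:
$$12\ln2\ \ge\ \sum_{k=2}^\ell k^2\rho_k(T_k-K)^+\ \ge\ \sum_{k=2}^\ell(T_k-T_{k+1})(T_k-K)^+\ \ge\ \int_0^{T_2}(t-K)^+\,dt.$$
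Hence $T_2\le CA$.

*Step 3: the upper bound.* Now (7) gives $|a_0-\rho_1|\le CA$. The same argument on the left gives $|a_0-\rho_{-1}|\le CA$. If either of $\rho_{\pm1}$ is below $1$, then $a_0\le CA$. Otherwise Lemma 4.2(c) gives $a_0=\mathbb E_S(G_{-1}+G_1)\le2$. In both cases $a_0\le CA$ and $\rho_1\le CA$.

*Step 4: the lower bound.* Given the other coordinates, $G_1$ is a normal variable conditioned to be positive. Before conditioning its variance is $1/6$ and its mean is
$$Y=G_1-\tfrac16\big((\Delta\Delta_0G)_1+w_1\big).$$
Its density at zero is at least $\sqrt{3/\pi}\,e^{-3Y^2}$. By Lemma 4.2(a) and (b),
$$\mathbb E_S|Y|\le a_0+(\rho_1+\sqrt6)/6\le CA.$$
Markov's inequality now gives $\rho_1\ge\exp(-CA^2)$. $\square$

### 4.4 Deleting a Knot

For an integer $1\le r\le L$, let $N_r$ count the triples of consecutive knots $s<j<s'$ with $j-s\le r\le s'-j$.

**Lemma 4.5** *We have* (a) $\mathbb EN\le C\lambda$, *and* (b) $\mathbb EN_r\le CM(r/L)^{1/4}$.

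*Proof* *Claim:*
$$\mathbb EN_r\le CM(r/L)^{1/2}+C\,\mathbb E\sum_s\mu_s\sum_k\delta_{s+k}^2\rho_{s+k}.\tag{8}$$
Here $s$ runs over the knots other than the last for which $s^+-s>r$, and $1\le k\le\min\{r,(s^+-s)/2\}$.

*Proof of claim:* Consider a triple counted by $N_r$, and put $k=j-s$ and $g=s'-s$. Then $k\le g/2$ and $g>r$. Let $v$ be the piecewise linear vector that vanishes outside $]s,s'[$ and satisfies
$$\Delta v=e_j-(1-k/g)e_s-(k/g)e_{s'}.$$
Then $|v|^2\le k^2g$. Subtracting $\mu_jv$ from $u$ removes the knot $j$ and adds its mass to $s$ and $s'$. The side condition $u-\mu_jv\in F_S$ in (2) is therefore automatic.

Call the triple *tame* if $\mu_j|v|(1+|u|_{[s,s']})\le1$. By (3), a triple that is not tame has $(r/L)Q_j^4>1$. The expected number of these is at most $(r/L)^{1/2}\,\mathbb E\sum Q_j^2\le CM(r/L)^{1/2}$.

Next apply (2), taking for $U$ the part of $F_{S'}$ on which the triple is tame. Where the integrand is non-zero, the exponential is at most $e^{3/2}$. Also $t\le2\mu_s$ there, because the mass at $s$ must stay positive. Summing over $S$, $s$ and $k$ proves the claim.

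(a) Take $r=1$. For a knot $s$ in the sum (8), let $v^s$ rise linearly from $0$ at $s^-$ to $1$ at $s$, and vanish elsewhere. If $s$ is the first knot, take $v^s=\mathbf 1_{[0,s]}$ instead. Then $v^s\in V_{\mathcal S\cup\{s+1\}}$, $(\Delta v^s)_{s+1}=1$ and $|v^s|^2\le s-s^-$. Together with the vector $v$ above, this shows $\delta_{s+1}^2\le g_s$. By Lemma 4.4 and the definition of $Q_s$,
$$\mu_s\delta_{s+1}^2\rho_{s+1}\le CL^{-1/2}Q_s\,(R_s/L)A_s.$$
Since $R_s\le L$, Cauchy–Schwarz, (6) and Lemma 4.3 give $\mathbb EN_1\le CML^{-1/2}=C\lambda$.

Now $N=N_1$ unless the last two knots are adjacent, in which case $N=N_1+1$. If $\#\mathcal S\le2$, then some $Q_s^2\ge cM^5$. This has probability at most $CM^{-4}\le C\lambda$, since $M^5\ge n\ge L$.

If $\#\mathcal S\ge3$ and the last two knots are adjacent, delete the last knot but one. By the mirror image of the argument for (8), this event has probability at most
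$$C\lambda+C\,\mathbb E\big[\mu_s(s-s^-)\rho_{s-1}\,;\ s-s^-\ge2\big],\qquad s=\max\mathcal S.$$
Use (3), the bound $\rho_{s-1}\le4\,\mathbb E_S\max|\xi_x|$, and Hölder's inequality with exponents $10/7$ and $10/3$. The expectation is at most $CL^{-1/2}M^{7/10}\sqrt{\ln n}$. This is at most $C\lambda$ because $M\ge n^{1/5}$.

(b) For $s$ as in (8), put $g=s^+-s$ and $R=\min\{2r,g\}$. Let $\phi_{s+k}=k^2(1-k/R)^2$ for $0\le k\le R$, and $\phi=0$ elsewhere. The vector $\Delta\phi$ is supported in $[s,s+R]$, and its maximum modulus and total variation are at most $C$. By Lemma 4.2(a) and summation by parts,
$$\sum_{1\le k\le R/2}k^2\rho_{s+k}\le-4\,\mathbb E_S\langle\Delta\phi,\xi\rangle\le C\,\Omega_s,\qquad\Omega_s:=\mathbb E_S\,\Omega([s,s+2r]).$$
The knots in question are more than $r$ apart. Jensen's inequality therefore gives
$$\mathbb E\sum_s\Omega_s^4\le\sum_{0\le m\le n/r}\mathbb E\,\Omega([mr,(m+3)r])^4\le Cnr.$$
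Since $\delta_{s+k}^2\le k^2g$, it follows from (3) and Hölder's inequality that the last term of (8) is at most
$$CL^{-1/2}\,\mathbb E\sum_sQ_s^{7/5}\Omega_s\le CL^{-1/2}M^{3/4}(nr)^{1/4}=CM(r/L)^{1/4}.\qquad\square$$

### 4.5 Inserting a Knot

Fix $0<\epsilon<1$. Take $n$ so large that $\epsilon L\ge40$, and put $r=\lfloor\epsilon L\rfloor$. Call a knot $s$ **good** if

(i) it is neither first nor last, $g_s>r$, $Q_s\le1/\epsilon$ and $A_s\le1/\epsilon$;

(ii) $\mu_s\ge\epsilon L^{-3/2}$.

Let $\Gamma$ be the event that there are at least $\epsilon M/2$ good knots.

**Lemma 4.6**

(a) $\mathbb P(\Gamma)\ge1-C\epsilon^{1/8}-CM^{-1/2}$.

(b) *There is $c_\epsilon>0$, depending only on $\epsilon$ and $p$, such that for all $k\in\{0,1,\dots,\infty\}$,*
$$\mathbb E[N;\,N\le k+1]\ge c_\epsilon\lambda\,\mathbb P(\{N\le k\}\cap\Gamma).\tag{9}$$

*Proof* (a) The expected number of knots with $Q_s>1/\epsilon$ is at most $C\epsilon^2M$. By (6), the expected number with $g_s>r$ and $A_s>1/\epsilon$ is at most $C\epsilon M$.

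Call a maximal sequence of two or more knots with successive distances at most $r$ a *chain*. Apart from the first and last knots, every knot with $g_s\le r$ lies in a chain. There are at most $N_r+1$ chains, and their total length is at most $r\,\#\mathcal S$. So they meet at most $2(N_r+1)+r\,\#\mathcal S/L$ blocks.

By Lemmas 4.3 and 4.5(b), the expected number of blocks containing a knot that violates (i) is at most $C(\epsilon^{1/4}M+1)$. By Cauchy–Schwarz and Lemma 4.3, their expected total mass is at most $C(\epsilon^{1/8}+M^{-1/2})ML^{-3/2}$. The knots that violate (ii) have expected total mass at most $C\epsilon ML^{-3/2}$.

Recall that $\mu(\Lambda)=ML^{-3/2}$. By Markov's inequality, with the stated probability the good knots carry at least half of this mass. Each carries at most $L^{-3/2}/\epsilon$, so $\Gamma$ then occurs.

(b) We use a double count in the manner of the switching method for random graphs; see McKay and Wormald ([15], 1990).

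Let $\mathcal S=S$ and let $s$ be good. Every $v\in V_{S\cup\{s+1\}}$ is affine on $[s-r,s]$ and on $[s+1,s+r]$. Hence $|v_s|$, $|v_{s+1}|$ and $|v_{s+2}|$ are at most $Cr^{-1/2}|v|$, which gives $\delta_{s+1}^2\ge c\epsilon L$. Lemma 4.4 gives $\rho_{s+1}\ge e^{-C/\epsilon^2}$.

Apply (2) with $j=s+1$, $U=F_{S'}$ and the vector $v^s$ from the proof of Lemma 4.5(a). The only negative entry of $\Delta v^s$ is at $s$, and it is at least $-2$. So $u+tv^s\in F_{S'}$ for $0<t<\epsilon L^{-3/2}/2$. For these $t$ we have $t|v^s|\le\epsilon$ and $t|\langle u,v^s\rangle|\le1$, so the exponential in (2) is at least $e^{-3/2}$. Therefore
$$\mathbb P(\mathcal S=S\cup\{s+1\})\ge c_\epsilon L^{-1/2}\,\mathbb P(\mathcal S=S,\ s\text{ is good}).$$

Sum this over the sets $S$ with at most $k$ adjacent pairs, and over their knots $s$ with $g_s>r$. The insertion creates exactly one adjacent pair. Each resulting set arises at most once for each of its adjacent pairs. The left sides thus sum to at most $\mathbb E[N;N\le k+1]$. The right sides sum to at least $c_\epsilon L^{-1/2}(\epsilon M/2)\,\mathbb P(\{N\le k\}\cap\Gamma)$. $\square$

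*Proof of Theorem 3.2:* The upper bounds in (a) and (b) follow from Lemma 4.5(a). Fix $\epsilon$ so that $\mathbb P(\Gamma)\ge1/2$ for large $n$. Taking $k=\infty$ in (9) completes (a). Taking $k=0$ gives
$$\mathbb P(N\ge1)\ge c\lambda\big(\tfrac12-\mathbb P(N\ge1)\big),$$
which completes (b).

For (c), $N/\lambda$ is bounded in probability by (a). For any $\epsilon\in\,]0,1[$ and $\gamma>0$, Lemma 4.6 with $k=\lfloor\gamma\lambda\rfloor$ gives
$$\limsup_{n\to\infty}\mathbb P(N\le\gamma\lambda)\le C\epsilon^{1/8}+\gamma/c_\epsilon.$$
Let $\gamma\to0$ and then $\epsilon\to0$.

For (d), there are at most $2N$ non-isolated knots, and $\eta_s(\hat d)=\mu_s/\mu(\Lambda)\le Q_s/M$. By Cauchy–Schwarz, the expectation in question is at most
$$M^{-1}(2\,\mathbb EN)^{1/2}(CM)^{1/2}\le CL^{-1/4}=C(\sigma n^2)^{-1/10}.\qquad\square$$

## 5 Conclusions

The criterion of Bose and Murray ([3], 2014) divides the boundary of the admissible set into consistent and inconsistent faces. We have determined which kind least-squares convexification typically selects, for equally spaced strikes, a continuous positive density and Gaussian errors with $\sigma\le1$.

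Projection extends the range of noise in which the MEP can be used by the factor $\sqrt{12/7}$. Beyond that range it forces atoms. Once $\sigma n^2\to\infty$ the atoms carry almost all the mass, and once $\sigma n^{1/3}\to\infty$ they carry all of it with probability tending to one. In this last regime the convexified quotes determine a single price for every European payoff, a uniqueness created by the projection itself. On a fine strike grid, convexification therefore needs to be followed by smoothing, by thinning of the strikes, or by relaxing the price constraints.

Theorem 3.2 gives exact orders but not limiting constants. It is natural to expect a Poisson limit for $N$ when $n\sigma^3$ converges to a positive constant, but we have not proved this. Our proofs also leave open non-Gaussian errors, unequal strike spacing and unbounded price domains.

## References

1. Buchen, P.W., Kelly, M.: The maximum entropy distribution of an asset inferred from option prices. J. Financ. Quant. Anal. 31, 143–159 (1996)
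2. Borwein, J., Choksi, R., Maréchal, P.: Probability distributions of assets inferred from option prices via the principle of maximum entropy. SIAM J. Optim. 14, 464–478 (2003)
3. Bose, C., Murray, R.: Maximum entropy estimates for risk-neutral probability measures with non-strictly-convex data. J. Optim. Theory Appl. 161, 285–307 (2014)
4. Aït-Sahalia, Y., Duarte, J.: Nonparametric option pricing under shape restrictions. J. Econometrics 116, 9–47 (2003)
5. Cohen, S.N., Reisinger, C., Wang, S.: Detecting and repairing arbitrage in traded option prices. Appl. Math. Finance 27, 345–373 (2020)
6. Zhong, T.: Quantifying repair risk in crypto option surfaces. arXiv:2611.00958 (2026)
7. Mammen, E.: Nonparametric regression under qualitative smoothness assumptions. Ann. Statist. 19, 741–759 (1991)
8. Groeneboom, P., Jongbloed, G., Wellner, J.A.: Estimation of a convex function: characterizations and asymptotic theory. Ann. Statist. 29, 1653–1698 (2001)
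9. Deng, H., Han, Q., Sen, B.: Inference for local parameters in convexity constrained models. arXiv:2006.10264 (2020)
10. Meyer, M., Woodroofe, M.: On the degrees of freedom in shape-restricted regression. Ann. Statist. 28, 1083–1104 (2000)
11. Chatterjee, S.: An improved global risk bound in concave regression. Electron. J. Stat. 10, 1608–1629 (2016)
12. Kudô, A.: A multivariate analogue of the one-sided test. Biometrika 50, 403–418 (1963)
13. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343 (1973)
14. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366–389 (1976)
15. McKay, B.D., Wormald, N.C.: Uniform generation of random regular graphs of moderate degree. J. Algorithms 11, 52–67 (1990)
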